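\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\abstractname}{Summary}

\title{A chain auction algorithm for real-valued optimal transport\\
in polylogarithmically many rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auction methods solve a transport problem by raising prices until all supply is
sold and every buyer is within $\eps$ of its best choice. Walsh and Dieci proved
that their general auction reaches such a state after finitely many iterations,
for arbitrary real weights, but gave no bound. We propose a variant, the chain
auction, with the same guarantees and a polylogarithmic termination bound.
Consider a complete problem with $M$ sinks, $N$ sources and cost range $C$, and
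put $K=\lceil C/\eps\rceil+1$ and $n=M+N+K$. Whatever the weights, the chain
auction ends after $O(K^4\log^3 n)$ parallel rounds and $O(K^5MN\log^4n)$
operations, with high probability. A deterministic version ends after
$O(K^5\log^3n)$ rounds. For $M=N$, the best earlier weight-independent bound
known to us is about $N$ rounds, even for constant $K$. The dependence on $K$
cannot be made polylogarithmic unless $\mathrm{P}=\mathrm{NC}$.
\end{abstract}

\section{Introduction}
Large optimal transport problems are increasingly solved on parallel hardware,
where the number of successive steps matters as much as the number of
operations. Their weights often come from discretizing a measure, so they are
real numbers and may differ by many orders of magnitude.

Auction algorithms seem well suited to this setting. Many bidders can act at
once, and the result carries a strong certificate: all supplies and demands are
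met exactly, and every bidder, however light, buys only lots that are within
$\eps$ of its best choice. The second property is called $\eps$-complementary
slackness, or $\eps$-CS. Walsh and Dieci~\cite{WD} introduced a general auction
that works directly with real weights. Their main theorem says that it
terminates after finitely many iterations. The resulting plan satisfies
$\eps$-CS, and so is within $L\eps$ of optimal, where $L$ is the total weight.

However, that theorem does not bound the number of iterations, and the general
auction can take arbitrarily many on a $3\times3$ problem. Network flow methods
give bounds that do not depend on the weights, but their known parallel running
times grow at least linearly on square problems. Methods that run in
polylogarithmic time either need small integer weights or control only the total
cost.

We propose an auction in which a bid is placed together with the whole chain of
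bids that it provokes. For any real weights on a complete transport graph, it
finds an exactly feasible plan satisfying $\eps$-CS in a number of rounds
polynomial in $C/\eps$ and $\log(M+N)$ (Theorems~\ref{th:main}
and~\ref{th:cs}). For fixed $C/\eps$ this is an exponential improvement in the
number of rounds, and the work of the randomized version is nearly linear in the
size of the cost matrix. Two devices make this possible. A tolerance that grows
slowly during the auction keeps all chains short, and a rule for releasing and
reclaiming quantities turns approximate saturation into exact saturation.

\section{Background}
The auction method is due to Bertsekas~\cite{Ber}, and was extended to
integer-valued transport by Bertsekas and Casta\~n\'on~\cite{BC}. The related
$\eps$-relaxation and cost scaling methods~\cite{BE,GT90} achieve $\eps$-CS with
operation counts that do not depend on the weights. Their parallel form
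computes a sequence of blocking flows, each in time $O((M+N)\log(M+N))$
\cite{GT89}. Orlin's algorithm~\cite{Orl} finds an exact optimum with
$O((M+N)\log(M+N))$ successive shortest path computations, each of which can be
done in polylogarithmic time. For $M=N$ we know of no better weight-independent
bound for $\eps$-CS, apart from logarithmic factors, even when $C/\eps$ is
constant. Karczmarz and Pilarski~\cite{KP} give a recent account of the same
near-linear barrier for maximum flow with real capacities.

More is known for integer data. If the data are polynomially bounded, algebraic
matching algorithms give an exact optimum in polylogarithmic time~\cite{KUW}.
Interior point methods need parallel time about $\sqrt{M+N}$, multiplied by a
polynomial in the bit length~\cite{BGJV}. Neither bound covers arbitrary real
weights.

A separate line of work asks only that the total cost be within $L\eps$ of
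optimal. Up to logarithmic factors, this takes $C/\eps$ parallel steps by the
first-order method of~\cite{JST}, and $(C/\eps)^2$ steps by the push-relabel
method of~\cite{LRZ}. Related results for matchings appear
in~\cite{ALT,LKK,HS}. These methods allow an exceptional set of small total
weight, which is discarded or shipped without regard to prices. They therefore
do not give a complete plan with $\eps$-CS. If the total cost is all that is
wanted, the bounds of~\cite{JST,LRZ} are better than ours.

We borrow several ideas. Alternating a blocking step with a shortest path price
update follows Gabow and Tarjan~\cite{GaT} and its use for transport
in~\cite{LMR}. Counting short paths to guide parallel augmentation is due to
Cohen~\cite{Coh}; see also~\cite{LPP}. Working on a random sample of paths is a
form of filtering~\cite{LMSV}. Our bidding phase and its potential function
adapt the approximately maximal packing algorithm of Khuller, Vishkin and
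Young~\cite{KVY}. Random marking and its derandomization by pairwise
independence follow Luby~\cite{Lub}. The closest precedent for our claims phase
is the work of Koufogiannakis and Young~\cite{KY}, who obtain exactly maximal
packings in randomized parallel polylogarithmic time when each variable meets
two constraints. For more constraints per variable their algorithm is a
distributed one, which solves whole clusters by local computation. To our
knowledge, the growing tolerance and the claims phase below are new.

\subsection{Transport problem}
We keep the conventions of~\cite{WD}. There are $M$ sinks, or \emph{bidders},
with real demands $d_i>0$, and $N$ sources, or \emph{lots}, with real supplies
$s_j>0$. The total weight is $L=\sum_id_i=\sum_js_j$. Given real coefficients
$c_{ij}$, which are the negatives of the shipping costs, the problem is to
\[
\text{maximize }\sum_{i,j}c_{ij}f_{ij}\quad\text{subject to}\quad
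\sum_jf_{ij}=d_i,\quad\sum_if_{ij}=s_j,\quad f_{ij}\ge0 .
\]
Every pair $(i,j)$ is allowed until Section~\ref{s:missing}. Given $\eps>0$,
write
\[
C:=\max_{i,j,k}\,(c_{ij}-c_{ik}),\qquad K:=\lceil C/\eps\rceil+1,\qquad
n:=M+N+K .
\]

\subsection{Transport plan}
A \emph{plan} is a matrix $f\ge0$ for which
\[
D_i:=d_i-\sum_jf_{ij}\ge0\qquad\text{and}\qquad S_j:=s_j-\sum_if_{ij}\ge0 .
\]
Bidder $i$ is \emph{unsatisfied} if $D_i>0$, and lot $j$ is \emph{available} if
$S_j>0$. Bidder $i$ holds a \emph{claim} on $j$ if $f_{ij}>0$. The plan is
\emph{complete} if no bidder is unsatisfied. Since $\sum D_i=\sum S_j$, an
incomplete plan always has an available lot.

\subsection{$\eps$-complementary slackness}
A plan $f$ and prices $p_1,\dots,p_N$ satisfy \emph{$\eps$-CS} if
\begin{equation}\label{eq:cs}
f_{ij}>0\quad\Longrightarrow\quad c_{ij}-p_j\ \ge\ \max_k\,(c_{ik}-p_k)-\eps .
\end{equation}

\subsection{Parallel rounds}
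Real arithmetic is exact and has unit cost. A \emph{round} is one of the
following operations on arrays of length polynomial in $n$:
\begin{itemize}
\item a constant number of arithmetic operations, comparisons, look-ups or
uniform draws from a finite range, at every entry;
\item a sort;
\item prefix sums, minima or maxima within consecutive segments.
\end{itemize}
On a parallel random access machine, a round on arrays of length $s$ takes time
$O(\log s)$ and $O(s\log s)$ operations~\cite{Jaj}. We take floors only of
polynomially bounded numbers, so binary search finds each in $O(\log n)$ rounds.

\subsection{General auction}
In an iteration of the general auction~\cite{WD}, any nonempty set of
unsatisfied bidders may bid. Bidder $i$ chooses a lot $j$ maximizing
$c_{ij}-p_j$. It asks for the quantity $\min\{D_i,s_j\}$, at the unit price that
would make $j$ worse than its second choice by exactly $\eps$. The bid takes
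unclaimed supply first and then displaces the cheapest claims. A bidder that
would displace its own claim absorbs that claim into the new bid. The price of a
claimed lot is the lowest bid price among its claims.

\subsection{Factors motivating the chain auction}\label{s:motiv}
Two examples show that the bound we seek fails for the general auction itself.
Both start from zero prices.

First, the number of iterations is not bounded in terms of $M$, $N$ and $K$.
\begin{quotation}
Let $\eps=1$, $M=N=3$ and $d=s=(1,1,1/k)$ for an integer $k\ge2$. Let
$c_{i1}=c_{i2}=-1$ and $c_{i3}=-3$ for all $i$. In the first iteration, let
bidder 1 take lot 1 and bidder 2 take lot 2, each at price 1. While
$p_1=p_2=1$, any bidder may choose either of these lots, and offers the price 2.
Let bidder 3 choose lot 1. Thereafter let bidder 1, when displaced, choose
lot 2, and let bidder 2, when displaced, choose lot 1. Each bid removes $1/k$
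from another bidder's claim of price 1. No price changes until one of these
claims is used up, so the run has more than $k$ iterations.
\end{quotation}
Second, no rule for breaking ties or selecting bidders gives a sublinear bound.
\begin{quotation}
Let $M=N$, let all weights be 1, and let $c_{ij}=-1-j\eps/N$, so that $K\le2$.
We claim that in iteration $t<N$ the unique best lot of every bidder is lot $t$.
Indeed, the bids on it then lower $c_{it}-p_t$ to $c_{i,t+1}-\eps<c_{iN}$, which
makes it worse than every untouched lot, and the claim follows by induction.
Hence lot $N$ receives no bid before iteration $N$.
\end{quotation}
A fast auction must therefore spread bids over many lots, and must keep small
quantities from circulating for a long time.

\section{Chain auction for the transport problem}

\subsection{Description and terminology}
Put
\[
R:=2K,\qquad \eta:=\frac{\eps}{16K},\qquad
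a_{ij}:=\Big\lfloor\frac{c_{ij}-\max_kc_{ik}}{\eta}\Big\rfloor .
\]
Because $C\le(K-1)\eps$, these integers satisfy
\begin{equation}\label{eq:range}
-16K(K-1)\le a_{ij}\le0,\qquad \max_ja_{ij}=0 .
\end{equation}
Prices have the form $p_j=\eta z_j$ with $z_j$ an integer. The \emph{expense} of
bidder $i$ and its \emph{gap} at lot $j$ are
\[
x_i:=\max_k\,(a_{ik}-z_k),\qquad g_{ij}:=x_i-(a_{ij}-z_j)\ge0 .
\]

The auction starts from $f=0$ and $z=0$, and runs in \emph{stages}
$t=1,2,\dots$. Prices are fixed within a stage. Stage $t$ has the
\emph{tolerance}
\[
\theta:=3R+t .
\]
The \emph{exchange graph} has the bidders and lots as vertices. It has an arc
$i\to j$ of length $g_{ij}$ for every pair $(i,j)$, and an arc $j\to i$ of
length $\theta-g_{ij}$ whenever $f_{ij}>0$. A \emph{chain} is a walk
\[
i_1\to j_1\to i_2\to j_2\to\dots\to i_k\to j_k
\]
of length less than $R$, with $i_1$ unsatisfied and $j_k$ available. It
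describes $i_1$ bidding on $j_1$ and displacing $i_2$, who bids on $j_2$, and so
on until unclaimed supply is reached. Its \emph{resources} are the variables
\[
D_{i_1},\quad f_{i_2j_1},\ \dots,\ f_{i_kj_{k-1}},\quad S_{j_k}.
\]
There are $Q:=MN+M+N$ possible resources. We write $v\in e$ if the chain $e$
uses the resource $v$, and $w(v)$ for the current value of $v$. A resource is
\emph{exhausted} when its value becomes exactly zero. Every chain using it is
then \emph{closed}, and is no longer a chain.

A chain is \emph{simple} if it repeats no vertex. To \emph{execute} a quantity
$q$ on a simple chain, add $q$ to each $f_{i_lj_l}$ and subtract $q$ from each
resource. Quantities $q_e\ge0$ on a list of simple chains are \emph{admissible}
if $\sum_{e\ni v}q_e\le w(v)$ for all $v$. Executing admissible quantities
simultaneously gives a plan again, and increases no $D_i$ or $S_j$.

A stage performs iterations as long as a chain exists. If the plan is then
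complete, the auction ends. Otherwise the prices are updated and the next stage
begins.

\subsection{Iteration}
Let $h$ be the least power of two greater than $R$, so $R+1\le h\le2R$. Let
\[
m:=4Q,\qquad \lambda:=\lfloor\log_2m\rfloor+1 .
\]
An iteration begins with a proposal phase, which produces a list $E$ of at most
$m$ simple chains. Repeated entries count as different chains. It then repeats
the following $128h\lambda$ times: run a bidding phase, run a claims phase, and
delete the closed chains from $E$.

\subsubsection{Proposal phase of the chain auction}
\begin{enumerate}
\item For each vertex $\nu$ and $0\le\ell<R$, compute the number $W(\nu,\ell)$
of walks of length at most $\ell$ from $\nu$ to an available lot. Compute also
the number $W$ of chains. With $W(\nu,\ell)=0$ for $\ell<0$,
\begin{align*}
W(j,\ell)&=[S_j>0]+\sum_{i:\,f_{ij}>0}W(i,\ell-\theta+g_{ij}),\\
W(i,\ell)&=\sum_jW(j,\ell-g_{ij}),\\
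W&=\sum_{i:\,D_i>0}W(i,R-1).
\end{align*}
We show below that $\theta-g_{ij}\ge1$ whenever $f_{ij}>0$. The counts can
therefore be found in order of increasing $\ell$, lots before bidders.
\item Regard each left-hand side as a \emph{state}, and each positive term on
its right as a \emph{move}, whose probability is its share of the sum. The term
$[S_j>0]$ is the move ``stop.'' Chains correspond bijectively to sequences of
moves from the state $W$ to a stop, and each sequence has probability $1/W$.
Send $m$ independent tokens through this process, obtaining $m$ uniformly random
chains.
\item Erase the cycles from each of these chains, and let $E$ be the resulting
list of simple chains.
\end{enumerate}

\subsubsection{Bidding phase of the chain auction}
This phase computes tentative quantities $y_e$ for $e\in E$, without changing
the plan. Write
\[
u_e:=\min_{v\in e}w(v),\qquad r(v):=w(v)-\sum_{e\ni v}y_e .
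\]
Call $e$ \emph{settled} if $r(v)\le y_e/m$ for some $v\in e$, and \emph{active}
otherwise.
\begin{enumerate}
\item Set $y_e:=u_e/(2m)$ for every $e\in E$.
\item Repeat $\lceil8h\ln(4m^3)\rceil$ times:
\begin{enumerate}
\item For each $v$, let $B(v)$ be the set of active chains $e\ni v$ with
$r(v)\le mu_e$.
\item For all active $e$ simultaneously, increase $y_e$ by
\begin{equation}\label{eq:inc}
\min_{v:\ e\in B(v)}\ \frac{r(v)}{4|B(v)|}.
\end{equation}
\end{enumerate}
\end{enumerate}

\subsubsection{Claims phase of the chain auction}
A settled chain has a resource that is almost used up. This is not enough,
because a remnant of any size still has to satisfy~\eqref{eq:cs}. In this phase
some chains give up their quantities, so that others have room to finish a
resource exactly.
\begin{enumerate}
\item Choose $k$ uniformly from $\{1,\dots,\lambda\}$. Put each $e\in E$ in the
\emph{released set} $Z$ independently with probability $2^{-k-1}$.
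\item For each resource $v$ used by a chain in $Z$, let
\[
\hat r(v):=r(v)+\sum_{e\in Z,\ e\ni v}y_e .
\]
The \emph{leader} of $v$ is the chain $e\in Z$ through $v$ with the largest
$y_e$. Ties are broken by position in the list.
\item For each chain $e$ that leads some resource, let $v(e)$ be the first
resource of smallest $\hat r$ among those it leads. Call $e$ a \emph{candidate}
if
\begin{equation}\label{eq:cand}
\hat r(v(e))\le(1+1/m)\,y_e .
\end{equation}
\item \emph{Mark} each chain independently with probability $1/(4h)$. A marked
candidate \emph{wins} if none of its resources is led by another marked chain.
\item Execute the quantities
\[
q_e:=\begin{cases}
y_e&\text{if }e\notin Z,\\
\hat r(v(e))&\text{if $e$ wins},\\
0&\text{otherwise.}
\end{cases}
\]
\end{enumerate}

\subsection{Price update}
When no chain remains, let $\operatorname{dist}(\nu)$ be the distance in the
exchange graph from the set of unsatisfied bidders to the vertex $\nu$. Put
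\[
\pi(\nu):=\max\{0,\ R-\operatorname{dist}(\nu)\},
\]
and increase each $z_j$ by $\pi(j)$.

\subsection{Deterministic version}
Three changes remove all randomness.
\begin{enumerate}
\item Take $m:=4RQ$, and define $\lambda$ from this $m$.
\item In the proposal phase, start with $m$ tokens in the state $W$. Process
the other states in order of decreasing $\ell$, bidders before lots. A state
holding $\tau$ tokens sends $\lfloor\tau\rho\rfloor$ of them along each move of
probability $\rho$, and discards the rest. The tokens that reach a stop give the
proposed chains.
\item In the claims phase, make the choices for $Z$ only pairwise independent.
Number the chains by distinct elements of the smallest field of characteristic
two with at least $4m$ elements. Choose $\alpha,\beta$ uniformly in the field,
and select $e$ if the first $k+1$ bits of $\alpha e+\beta$ vanish. Choose the
marks in the same way, using a second pair and $\log_2(4h)$ bits. There are
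$O(\lambda m^4)$ outcomes. Evaluate them all in parallel, and execute one that
closes the most chains of $E$.
\end{enumerate}

\section{Mathematical results}
With real weights, the quantity shipped is no measure of progress, since an
arbitrarily small remainder can keep the auction running. We count chains
instead.

\subsection{Termination of the chain auction}
Theorems~\ref{th:short} and~\ref{th:stages} hold for any way of executing
admissible quantities. Theorems~\ref{th:bid} and~\ref{th:claim} use only that
$E$ is a list of at most $m$ nonempty sets, each containing at most $h$
resources of positive value. In particular, they show that the quantities we
execute are admissible. The two parts are combined in Theorem~\ref{th:main}.

\subsubsection{Chains are short and are never created}
\begin{theorem}\label{th:short}
Suppose that at the start of a stage
\begin{equation}\label{eq:inv}
f_{ij}>0\quad\Longrightarrow\quad g_{ij}\le\theta-1 .
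\end{equation}
Then the following hold throughout the stage.
\begin{enumerate}
\item[(a)] Condition~\eqref{eq:inv} remains true, and no new chain appears.
\item[(b)] An execution lowers each resource $v$ of a chain by exactly
$\sum_{e\ni v}q_e$.
\item[(c)] A chain uses at most $h$ resources, counted with multiplicity, and
there are at most $(2MN)^R$ chains.
\end{enumerate}
\end{theorem}

\begin{proof}
While~\eqref{eq:inv} holds, all lengths are nonnegative, so each arc of a chain
has length less than $R$. Hence a pair used as $i\to j$ by some chain has
$g_{ij}<R$, and a pair used as $j\to i$ has $g_{ij}>\theta-R>2R$. No pair is
used in both ways, which gives (b).

An execution increases $f_{ij}$ only if $g_{ij}<R$. This
preserves~\eqref{eq:inv}. Any arc $j\to i$ that it creates has length greater
than $2R$, and so lies on no chain. Since no bidder becomes unsatisfied and no
lot becomes available, (a) follows.

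By~\eqref{eq:inv}, each arc $j\to i$ has length at least 1. A chain therefore
has at most $R-1$ such arcs, and so has $k\le R$ arcs $i\to j$. It uses
$k+1\le h$ resources and is determined by those $k$ arcs. The number of chains
is at most $R(MN)^R\le(2MN)^R$.
\end{proof}

\subsubsection{Few stages are needed}
\begin{theorem}\label{th:stages}
Condition~\eqref{eq:inv} holds at the start of every stage, and there are fewer
than $8K$ stages.
\end{theorem}

\begin{proof}
The condition is vacuous in the first stage. Suppose that it holds in stage $t$,
and that this stage ends with a price update. Use primes for values after the
update.

For an arc $\nu\to\nu'$ of length $\ell\ge0$, the triangle inequality gives
$\pi(\nu')\ge\pi(\nu)-\ell$. Applied to $i\to j$, this shows that
\[
a_{ij}-z_j'=x_i-g_{ij}-\pi(j)\le x_i-\pi(i)\qquad\text{for all }j,
\]
and therefore
\begin{equation}\label{eq:drop}
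x_i'\le x_i-\pi(i).
\end{equation}
If $f_{ij}>0$, the arc $j\to i$ gives $\pi(j)-\pi(i)\le\theta-g_{ij}$. Thus
\[
g_{ij}'=x_i'-\big(x_i-g_{ij}-\pi(j)\big)\le g_{ij}+\pi(j)-\pi(i)\le\theta .
\]
The next stage has tolerance $\theta+1$, so it starts with~\eqref{eq:inv}.

At the update that ends stage $t$ there are an unsatisfied bidder $i$ and an
available lot $j$. They were unsatisfied and available at all earlier times. At
each of the $t$ updates so far, $\pi(i)=R$. Also $\pi(j)=0$, because no chain
remained. By~\eqref{eq:range} and~\eqref{eq:drop},
\[
-16K(K-1)\le a_{ij}=a_{ij}-z_j'\le x_i'\le-tR=-2Kt .
\]
Hence $t\le8(K-1)$, and there are at most $8K-7$ stages.
\end{proof}

This is where the growing tolerance is used. A price update can reduce the
length of an arc $j\to i$ to zero. With a fixed tolerance, such arcs could join
into chains with very many bids. Adding 1 to $\theta$ restores a positive length
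to all of them, while the stage gains $R$ in~\eqref{eq:drop}.

\subsubsection{Bidding settles half of the chains}
\begin{theorem}\label{th:bid}
At the end of a bidding phase, $r(v)>0$ for every resource used by $E$, and at
least half of the chains in $E$ are settled.
\end{theorem}

\begin{proof}
After Step 1 we have $r(v)\ge w(v)/2>0$. Consider one repetition of Step 2. If
$e$ is active and $v\in e$ has $w(v)=u_e$, then $e\in B(v)$. So the
increment~\eqref{eq:inc} is defined, and is at most $u_e/4$.

Now fix any resource $v$. The chains of $B(v)$ together take at most $r(v)/4$
from it. Every other active chain through $v$ has $u_e<r(v)/m$, so these chains
together also take at most $r(v)/4$. Thus $r(v)$ keeps at least half of its
value and stays positive. A settled chain stays settled, because its quantity is
fixed and $r$ never increases.

Let $\langle\xi\rangle$ denote the point of $[1/(4m^2),\,m]$ nearest to $\xi$,
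and define
\[
\Phi:=\sum_{e\in E}\ \sum_{v\in e}\ln\big\langle r(v)/u_e\big\rangle .
\]
No term ever increases, and $\Phi$ can fall by at most $|E|\,h\ln(4m^3)$ in
total.

In a given repetition, assign each active chain to one resource attaining the
minimum in~\eqref{eq:inc}. Suppose that $b_v\ge1$ chains are assigned to $v$.
Then $r(v)$ loses at least the fraction $b_v/(4|B(v)|)$ of its value, so
$\ln r(v)$ falls by at least that amount. For each $e\in B(v)$, before the
repetition,
\[
\frac{u_e}{2m^2}\le\frac{y_e}{m}<r(v)\le mu_e .
\]
Since $r(v)$ at most halves, $r(v)/u_e$ lies in $[1/(4m^2),m]$ both before and
after. The $|B(v)|$ corresponding terms of $\Phi$ therefore fall by at least
$b_v/4$ in total. Summing over $v$, we see that $\Phi$ falls by at least a
quarter of the number of active chains.

If more than $|E|/2$ chains were active at the end, every repetition would have
lowered $\Phi$ by more than $|E|/8$. The total would exceed
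$|E|\,h\ln(4m^3)$, which is impossible.
\end{proof}

\subsubsection{Claims exhaust resources exactly}
\begin{theorem}\label{th:claim}
The quantities executed in a claims phase are always admissible. The phase
closes at least $|E|/(128h\lambda)$ chains of $E$ in expectation. In the
deterministic version it always closes at least that many.
\end{theorem}

\begin{proof}
\emph{Admissibility.} A resource used by no chain of $Z$ is left with
$r(v)>0$. For any other resource $v$, the chains outside $Z$ leave exactly
$\hat r(v)$ for the winners. Let $e_0$ be the leader of $v$.

If $e_0$ is marked, no other chain through $v$ can win. If $e_0$ wins, it takes
$\hat r(v(e_0))\le\hat r(v)$, with equality for $v=v(e_0)$. In particular, every
winner $e$ exhausts $v(e)$.

If $e_0$ is unmarked, it takes nothing. Let $F$ be the set of winners through
$v$. Then $|F|\le m$, and $y_e\le y_{e_0}$ for all $e\in F$.
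By~\eqref{eq:cand},
\[
\sum_{e\in F}q_e\le\sum_{e\in F}y_e+\frac1m\sum_{e\in F}y_e
\le\sum_{e\in F}y_e+y_{e_0}\le\hat r(v).
\]

\emph{The marks.} Fix $k$ and $Z$. This fixes the leaders, the candidates and
the resources $v(e)$. Let $e'\in E$, and let $e$ be a candidate with
$v(e)\in e'$. Consider the event that $e$ is marked, while no other leader of a
resource of $e$ or $e'$ is marked. There are at most $2h$ such leaders, so the
event has probability at least
\[
\frac1{4h}-\frac{2h}{(4h)^2}=\frac1{8h}.
\]
On this event $e$ wins and $e'$ is closed. For a fixed $e'$, the events
belonging to different candidates are disjoint, since each of these candidates
leads a resource of $e'$. Let $\deg v$ be the number of chains of $E$ through
$v$. Summing over $e'$ gives
\begin{equation}\label{eq:closed}
\Ex\,[\,\text{number of closed chains}\mid k,Z\,]\ \ge\
\frac1{8h}\sum_{e\text{ a candidate}}\deg v(e).
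\end{equation}

\emph{The released set.} Let $e$ be settled, so that
\[
T:=\{v\in e:\ r(v)\le y_e/m\}
\]
is nonempty. Choose $v_0\in T$ of least degree. With probability $1/\lambda$ we
have $2^{k-1}\le\deg v_0<2^k$. Given this $k$, the probability that $e$ is in
$Z$ and no other chain through $v_0$ is in $Z$ is at least
\[
2^{-k-1}-2^k\,(2^{-k-1})^2=2^{-k-2}.
\]
In that case $e$ leads $v_0$, and so
\[
r(v(e))+y_e\le\hat r(v(e))\le\hat r(v_0)=r(v_0)+y_e\le(1+1/m)\,y_e .
\]
Hence $e$ is a candidate and $v(e)\in T$. It follows that
$\deg v(e)\ge\deg v_0\ge2^{k-1}$. The expected contribution of $e$ to the sum
in~\eqref{eq:closed} is therefore at least
$\lambda^{-1}\,2^{-k-2}\,2^{k-1}=1/(8\lambda)$.

By Theorem~\ref{th:bid}, at least $|E|/2$ chains are settled. The expected
number of closed chains is thus at least
\[
\frac1{8h}\cdot\frac{|E|}2\cdot\frac1{8\lambda}=\frac{|E|}{128h\lambda}.
\]
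We used only pairwise independence of the choices for $Z$ given $k$, and of the
marks given $k$ and $Z$. The bound therefore holds for the average over the
outcomes listed by the deterministic version, and so for the best of them.
\end{proof}

\subsubsection{Closing the proposed chains closes many others}
\begin{theorem}\label{th:iter}
Suppose an iteration starts with $W\ge1$ chains and ends with $W'$ chains. Then
$\Ex W'\le\frac34W$. In the deterministic version,
$W'\le\big(1-\frac1{4h}\big)W$.
\end{theorem}

\begin{proof}
For a set $X$ of resources, let $\mu(X)$ be the fraction of the $W$ chains that
use a member of $X$. Let $H(X)$ be the number of proposed chains that do so,
before their cycles are erased. Let $X^*$ be the set of resources exhausted
during the iteration. By Theorem~\ref{th:short}(a), $W'\le(1-\mu(X^*))W$.

Let $m_0$ be the number of proposed chains. Apply Theorem~\ref{th:claim} to each
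of the $128h\lambda$ claims phases. The expected number of chains left in $E$ is
then at most $m_0\exp(-1)$. Erasing cycles only removes resources from a chain,
so
\begin{equation}\label{eq:hit}
\Ex H(X^*)\ge(1-\exp(-1))\,m_0 .
\end{equation}
In the deterministic version, \eqref{eq:hit} holds without the expectation.

\emph{Randomized version.} Here $m_0=m=4Q$. For each fixed $X$,
\[
\Ex\,2^{H(X)}=(1+\mu(X))^m\le\exp(m\mu(X)).
\]
The set $X^*$ depends on the sample, so we sum over all $2^Q$ possibilities. By
Jensen's inequality,
\[
\Ex\big[H(X^*)\ln2-m\mu(X^*)\big]
\le\ln\sum_X\Ex\exp\big(H(X)\ln2-m\mu(X)\big)\le Q\ln2 .
\]
Together with~\eqref{eq:hit}, this gives
$\Ex\mu(X^*)\ge\big(\tfrac34-\exp(-1)\big)\ln2>\tfrac14$.

\emph{Deterministic version.} Each state is processed once, after all its tokens
have arrived, and rounding loses less than one token per move. There are at most
$M+R(2MN+N)\le2RQ=m/2$ moves. Hence $m_0\ge m/2$, and~\eqref{eq:hit} gives
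$H(X^*)\ge m/4$.

By induction along the processing order, the number of tokens making a move is
at most $m$ times the probability that a uniformly random chain makes it. Each
use of a resource corresponds to a move: the initial move, a move from a lot to
a bidder, or the stop. Therefore $H(X^*)$ is at most $m$ times the mean number
of uses of members of $X^*$ by a uniformly random chain. By
Theorem~\ref{th:short}(c), this mean is at most $h\mu(X^*)$. Thus
$\mu(X^*)\ge1/(4h)$.
\end{proof}

\subsubsection{Chain auction terminates in polylogarithmically many rounds}
\begin{theorem}\label{th:main}
Let $\eps>0$, and consider any transport problem on the complete bipartite
graph, with real costs and real weights.
\begin{enumerate}
\item[(a)] The chain auction ends with a complete plan with probability 1. For
each fixed $\gamma>0$, with probability at least $1-n^{-\gamma}$ it uses
\[
O(K^2\log n)\text{ iterations},\quad O(K^4\log^3n)\text{ rounds},\quad
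O(K^5MN\log^4n)\text{ operations}.
\]
\item[(b)] The deterministic version always ends with a complete plan. It uses
$O(K^3\log n)$ iterations, $O(K^5\log^3n)$ rounds, and a number of operations
polynomial in $n$.
\end{enumerate}
The implied constants depend only on $\gamma$.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:short} and~\ref{th:stages}, there are fewer than $8K$
stages, and each starts with at most $(2MN)^R$ chains.

In the randomized version, Theorem~\ref{th:iter} and Markov's inequality show
that a stage lasts more than $\tau$ iterations with probability at most
$(2MN)^R\exp(-\tau/4)$, whatever happened before it. This tends to zero, and is
at most $n^{-\gamma}/(8K)$ for some $\tau=O(K\log n)$. A union bound over the
stages gives the iteration count. In the deterministic version, fewer than one
chain remains once $\tau>4hR\ln(2MN)$. So each stage has $O(K^2\log n)$
iterations.

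Next we count the rounds in an iteration, noting that $h=O(K)$ and
$\log m=O(\log n)$. The counts $W(\nu,\ell)$ take $O(R)$ rounds. Moving the
tokens takes $O(R\log n)$ rounds, by prefix sums and binary search. Erasing
cycles takes $O(R)$ rounds, scanning all chains in parallel. A bidding phase
takes $O(h\log m)$ rounds, since each repetition consists of a constant number
of sums and minima over the pairs $v\in e$. A claims phase takes $O(\log n)$
rounds in either version. An iteration thus takes
\[
O(R\log n)+128h\lambda\cdot O(h\log n)=O(K^2\log^2n)
\]
rounds.

A price update needs only the distances below $R$. By~\eqref{eq:inv}, they are
attained by walks with fewer than $2R$ arcs, so $O(R)$ rounds of Bellman--Ford
relaxation find them. Computing the $a_{ij}$ takes $O(\log n)$ rounds. The
bounds on the number of rounds follow.

In the randomized version every array has length $O(RMN+mh)=O(KMN)$, so a round
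takes $O(KMN\log n)$ operations. In the deterministic version every array has
polynomial length.
\end{proof}

For rational input the numbers have polynomial length. The walk counts have
$O(K\log n)$ bits. Quantities derived from the weights are at most $L$ times a
polynomial in $n$, and are divided only by integers not exceeding $4m$. Each
round therefore multiplies their common denominator by at most a fixed power of
$(4m)!$. In particular, the deterministic version is an NC algorithm whenever
$K$ is polylogarithmic in $M+N$.

\subsection{Optimality of the chain auction}

\subsubsection{Chain auction preserves $\eps$-CS}
\begin{theorem}\label{th:cs}
In both versions, the plan $f$ and the prices $p=\eta z$ satisfy $\eps$-CS at
all times.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:stages}, $\theta<3R+8K=14K$ in every stage. Suppose
$f_{ij}>0$, so that $g_{ij}+1\le\theta$ by~\eqref{eq:inv}. For any lot $k$, the
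definition of $a$ gives $c_{ik}-c_{ij}<\eta(a_{ik}+1-a_{ij})$. Therefore
\[
(c_{ik}-p_k)-(c_{ij}-p_j)<\eta\big((a_{ik}-z_k)-(a_{ij}-z_j)+1\big)
\le\eta(g_{ij}+1)<14K\eta<\eps .\qedhere
\]
\end{proof}

\subsubsection{Chain auction error bound}
The usual duality argument, as in~\cite{WD}, now bounds the error. It applies
to every portion of the plan, however small.

\begin{corollary}
Let $f$ be the final plan, and let $0\le f'\le f$ have total weight $L'$. Then
$f'$ is within $L'\eps$ of optimal among nonnegative matrices with the same row
and column sums. In particular, $f$ is within $L\eps$ of optimal.
\end{corollary}

\begin{proof}
Let $f''\ge0$ have the same row sums $d_i'$ and the same column sums as $f'$.
By Theorem~\ref{th:cs},
\[
\sum_{i,j}(c_{ij}-p_j)f''_{ij}\le\sum_id_i'\max_k\,(c_{ik}-p_k)
\le\sum_{i,j}(c_{ij}-p_j)f'_{ij}+L'\eps .
\]
The price terms at the two ends are equal and cancel.
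\end{proof}

\subsubsection{Missing arcs}\label{s:missing}
The termination theorem of~\cite{WD} also covers problems in which only the
pairs in a set $\mathcal A$ are allowed. Let $c_-$ and $c_+$ be the least and
greatest coefficients on $\mathcal A$. Complete the problem by giving every
other pair the coefficient
\[
c_*:=c_--(N+1)(c_+-c_-+\eps).
\]

\begin{theorem}\label{th:missing}
If the problem on $\mathcal A$ is feasible, then every complete plan that
satisfies $\eps$-CS for the completed problem is supported on $\mathcal A$.
\end{theorem}

\begin{proof}
Let $f^*$ be a complete plan supported on $\mathcal A$. Suppose that $f$ is
complete and satisfies $\eps$-CS, and that $f_{i_1j_1}>0$ for some
$(i_1,j_1)\notin\mathcal A$. The matrix $f-f^*$ has zero row and column sums, so
$(i_1,j_1)$ lies on a simple cycle along which its entries alternate in sign.
Thus there are bidders $i_1,\dots,i_k$ and lots $j_1,\dots,j_k$, with $k\le N$
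and $j_{k+1}=j_1$, such that $f_{i_lj_l}>0$ and $f^*_{i_lj_{l+1}}>0$ for all
$l$. Summing~\eqref{eq:cs} around the cycle cancels the prices and gives
\[
c_*+(k-1)c_+\ge\sum_lc_{i_lj_l}\ge\sum_lc_{i_lj_{l+1}}-k\eps\ge kc_--k\eps .
\]
Hence $c_*\ge c_--N(c_+-c_-+\eps)$, contrary to the choice of $c_*$.
\end{proof}

Theorem~\ref{th:main} therefore gives a weight-independent bound for every
feasible problem, with $K=O\big(N(1+(c_+-c_-)/\eps)\big)$. For such large $K$ it
does not improve on network flow methods. The proof of Theorem~\ref{th:hard}
shows that no polylogarithmic bound should be expected when arcs are missing.

\subsection{Essential characteristics of the chain auction}
Walsh and Dieci single out several properties that characterize their method:
$\eps$-CS is kept, bid prices never fall, claimed supply stays claimed, and
supply changes hands only at a bid price higher by a fixed multiple of $\eps$.
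The chain auction has all of these. Define the bid price of $i$ for $j$ by
\[
b_{ij}:=p_j+\eta(\theta-g_{ij})=\eta(a_{ij}-x_i+\theta).
\]
It never falls, because $x_i$ never rises and $\theta$ never falls. No $S_j$
ever increases. By the proof of Theorem~\ref{th:short}, a displaced claim has
bid price below $p_j+\eta R$, and a new claim has bid price above $p_j+2\eta R$.
The increase exceeds $\eta R=\eps/8$.

There are three main differences. A bidder may use any lot that is close to its
best, a displaced bidder is rehoused in the same step, and the price of a lot is
a lower bound on the bid prices of its claims rather than their minimum.

\subsection{The dependence on $K$ cannot be polylogarithmic}
Sequential auctions use $\eps$-scaling to replace powers of $K$ by $\log K$.
This cannot be combined with a polylogarithmic dependence on the size of the
problem, unless $\mathrm P=\mathrm{NC}$.

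\begin{theorem}\label{th:hard}
Suppose an NC algorithm finds a complete plan satisfying $\eps$-CS for all
complete problems with binary integer data and $K\le N+2$. Then
$\mathrm P=\mathrm{NC}$.
\end{theorem}

\begin{proof}
Given a network with positive integer capacities $\kappa$ and an integer $F$,
all in binary, it is P-complete to decide whether a flow of value $F$
exists~\cite{LW}. We use the standard reduction to transport.

Each arc becomes a bidder whose demand is its capacity. Each node $\nu$ becomes
a lot whose supply is the total capacity entering $\nu$, plus $F$ if $\nu$ is
the source and minus $F$ if $\nu$ is the sink. A bidder is allowed to use the
two ends of its arc. If it takes $\phi$ from the tail, it takes $\kappa-\phi$
from the head. The supply equations then say exactly that $\phi$ is a flow of
value $F$. A negative supply means that no such flow exists, and lots of supply
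zero can be deleted.

Give every allowed pair the coefficient $-1$, take $\eps=1$, and complete the
problem with $c_*=-N-2$. Then $K\le N+2$. By Theorem~\ref{th:missing}, the plan
returned by the algorithm uses only allowed pairs if and only if the flow
exists.
\end{proof}

This also separates $\eps$-CS from a bound on the total cost. For polynomially
bounded $K$, a plan within $L\eps$ of optimal can be found in randomized NC, by
rounding the data as in~\cite{LMR,LRZ} and applying~\cite{KUW}.

\section{Conclusions}
The general auction was known to terminate on real-valued data, with no bound on
how long it might take. The chain auction keeps its exact feasibility, its
$\eps$-complementary slackness and its error bound. On complete transport graphs
it terminates in $O(K^4\log^3n)$ rounds with high probability, or in
$O(K^5\log^3n)$ rounds deterministically, for all real weights. The examples of
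Section~\ref{s:motiv} show that the bidding rule had to change for such a bound
to hold.

Our results are theoretical. We have not implemented the method or optimized its
constants. The randomized bound improves on a linear number of rounds when $K$
is below about $(M+N)^{1/4}$. Theorem~\ref{th:hard} excludes a polylogarithmic
dependence on $K$, but leaves room for a smaller power. It would be interesting
to know whether the nearly linear dependence of~\cite{JST} can be achieved
together with $\eps$-CS.

\end{document}
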